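\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs,tabularx,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Kol}{\mathrm{Kol}}
\newcommand{\Bern}{\mathrm{Bern}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

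\title{Inference on the Optimal Policy Value at Almost Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Wald inference on the value of the best treatment policy in a class of VC dimension $\fv$, with no margin, uniqueness or correct-specification assumption. Existing guarantees at this level of generality hold only pointwise in the distribution, and they give root-$n$ intervals only when exploration never decays. We show that both restrictions disappear outside a small set of sample sizes, whose size we bound uniformly over all distributions. First, we construct a contextual bandit algorithm that breaks the $\sqrt n$ regret barrier almost all of the time. Its expected regret is always $\wt O(\sqrt n)$, and its regret is below $\sqrt n/\log n$ during all but an expected $O(\fv(\log\log N)^2)$ of the $\log_2N$ doublings between times $N$ and $N^2$. Consequently, the textbook $t$-interval computed from the raw outcomes is a valid root-$n$ interval for the optimal value at almost every sample size. The order $(\log\log N)^2$ is optimal, and for some classes no algorithm has regret $o(\sqrt n)$ on every fixed distribution. Second, for logs collected by another bandit, we show that the Berry--Esseen errors of a sequential estimator of the value of policy improvement are \emph{summable} over doublings of the sample size. The sum is $O(\sqrt\fv)$ for every distribution, and no interval of comparable length does better. This rests on a strengthening of the classical VC bound: the rescaled excess risks of empirical risk minimization sum to $O(\sqrt\fv)$ over all dyadic scales.
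\end{abstract}

\section{Introduction}

An adaptive experiment is usually asked to treat its participants well and to report how good the best available treatment rule is. Let $X$ denote covariates, $Y(a)$ the potential outcome under treatment $a\in\calA$, $\Pi$ a class of policies and $q$ a baseline. The \emph{optimal value} and the \emph{value of policy improvement} (VPI) are
\[
V^\ast:=\sup_{\pi\in\Pi}V(\pi),\qquad \theta^\ast:=V^\ast-V(q),\qquad\text{where } V(\pi):=\E\Big[\sum_{a\in\calA}\pi(a\mid X)Y(a)\Big].
\]
When several policies tie for the optimum, these quantities are not pathwise differentiable and have no regular estimator \citep{HP12}.

\citet{WBS26} recently showed that asymptotically normal inference on $\theta^\ast$ is nevertheless possible for every VC class, from bandit logs whose propensities decay like $t^{-\alpha}$. Their key step is that, for each fixed distribution, the regret of the learned policy is little-$o$ of the minimax rate. They point out two remaining gaps. The first concerns $V^\ast$ itself. Their intervals have width $n^{(\alpha-1)/2}$ and are shown to cover $V^\ast$ only for $\alpha=0$, that is, in experiments whose regret is generally linear. The second is that the little-$o$ comes with no rate. Their theorem does not exclude a distribution under which the interval is wrong at every sample size up to any given bound.

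A tempting way to close the first gap is to average the observed outcomes. The bias of this average is the cumulative regret divided by $n$, so the usual $t$-interval needs regret $o(\sqrt n)$. But $\sqrt n$ is the minimax regret even for two arms. We will see that for some VC classes $o(\sqrt n)$ is unattainable even when the distribution is held fixed. The second gap is just as stubborn: at every sample size, some distribution with near-ties defeats the interval.

Our approach is to \emph{count the sample sizes at which one distribution can cause trouble}. We give sample size $n$ the weight $1/n$. Each doubling of the sample then has weight about $\log2$, and the range $(N,N^2]$ has weight about $\log N$. ``Almost every'' refers to this weighting. We bound the total weight of the bad sample sizes uniformly over all distributions, and we prove matching lower bounds.

\subsection{Our Contributions}

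\begin{itemize}
\item \textbf{Regret below $\sqrt n$, and root-$n$ inference from raw outcomes.} For every VC class we give a bandit algorithm whose cumulative regret $R_n$ satisfies $\E R_n\lesssim\sqrt n\log^3n$ and
\[
\sup_P\sum_{N<n\le N^2}\frac1n\,\P\Big(R_n>\frac{\sqrt n}{\log n}\Big)\lesssim\fv\,(\log\log N)^2
\]
(Theorem~\ref{thm:bandit}). The same bound holds for the coverage errors of the ordinary $t$-interval for $V^\ast$ (Corollary~\ref{cor:t}). If the optimal policy is unique, this interval is asymptotically as short as if that policy had been known and given to everyone. The order $(\log\log N)^2$ in the regret bound is optimal, and the exceptional times cannot be removed (Theorem~\ref{thm:bandit-lower}).

\item \textbf{A distribution-free guarantee for post facto inference.} In the logging model of \citet{WBS26}, we prove that a variant of their studentized estimator, $T_n$, satisfies
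\[
\sup_P\sum_{n=1}^\infty\frac1n\,\sup_z\big|\P(T_n\le z)-\Phi(z)\big|\lesssim\sqrt\fv+\log\fp ,
\]
where $\fp$ is the dimension of the logging class (Theorem~\ref{thm:post}). For some classes, every interval of comparable length fails on a set of weight $\Omega(\sqrt\fv)$ (Theorem~\ref{thm:post-lower}).

\item \textbf{Summable learning curves.} The classical VC bound says that $\sqrt m$ times the expected regret of empirical welfare maximization (EWM) is $O(\sqrt\fv)$ at each sample size $m$. We show that the \emph{sum} of these quantities over all dyadic scales is $O(\sqrt\fv)$ (Theorem~\ref{thm:ewm}). This one inequality implies both the minimax rate and the pointwise little-$o$ rate.
\end{itemize}

The common idea is that the set of near-optimal policies can only shrink as the resolution improves. We attach a size to this set so that a failure at one resolution forces the size to drop, and a VC class has little size to lose. The main difficulty is to find such a size for bandit feedback. An experiment with low regret can compare a few similar policies cheaply, but not many. The size must therefore discount losses that a small random sample of policies would survive.

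\section{Related Work}

Table~\ref{tab:related} summarizes the closest results.

\begin{table}[H]
\centering\small
\caption{Wald inference on optimal values from bandit data.}
\label{tab:related}
\begin{tabularx}{\textwidth}{@{}lllXX@{}}
\toprule
Work & Target & Width & Model & Validity\\
\midrule
\citet{SCS24} & $V^\ast$ & $n^{-1/2}$ & Linear, margin condition & Pointwise\\
\citet{WBS26} & $\theta^\ast$ & $n^{(\alpha-1)/2}$ & VC class, given logs & Pointwise\\
Corollary~\ref{cor:t} & $V^\ast$ & $n^{-1/2}$ & VC class, regret $\wt O(\sqrt n)$ & Uniform, almost every $n$\\
Theorem~\ref{thm:post} & $\theta^\ast$ & $n^{(\alpha-1)/2}$ & VC class, given logs & Uniform, summable error\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Inference on Optimal Treatment Regimes}
The sequential estimator in Section~\ref{sec:post} goes back to \citet{LvdL16}. \citet{Wei25} proves, for Markov decision processes, that estimators of this kind give uniformly valid lower bounds, while the two-sided guarantee there remains pointwise. \citet{DMJX24} justify the raw sample mean in sparse linear bandits, where margin and covariate diversity conditions make the regret logarithmic. For fixed linear functionals, precision must be traded against regret \citep{SW23,MCW26}. The optimal value behaves differently, since a good experiment concentrates on the policy being evaluated.

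\paragraph{Policy Learning}
The pointwise rate $o(n^{-1/2})$ for EWM is due to \citet{LC20} in probability and to \citet{HX25} in expectation; \citet{WBS26} prove its analogue under decaying propensities. \citet{HM26} characterize the classes that can be learned at this rate. The lower bounds of \citet{HX25} and \citet{HM26} show that the little-$o$ can be arbitrarily slow along a subsequence. They do not address how sparse that subsequence must be, and they do not concern cumulative regret.

\paragraph{Contextual Bandits}
\citet{BLLRS11} obtain regret $O(\sqrt{\fv n\log n})$ for VC classes, and we borrow their reduction to a finite class. Our screening step is a version of policy elimination \citep{DHK11}; see \citet{ECC26} for recent exploration designs in the agnostic setting. Our sampling step generalizes the randomized form of the halving argument \citep{Lit88}. We know of no earlier algorithm with regret below $\sqrt n$ at most times for every VC class and every distribution.

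\paragraph{Proof Techniques}
Counting bad scales with a monotone quantity is the principle of quantitative differentiation \citep{Che12}. Our Gaussian comparison uses the soft-maximum Lindeberg method \citep{Cha05}; \citet{CCK16} give related couplings for suprema with drift. Subsampling bandit logs by rejection is due to \citet{LCLW11}. Our regret lower bounds use tree constructions in the style of \citet{AL98}, \citet{BHV10} and \citet{HM26}.

\section{Background and Notation}

Let $K:=|\calA|<\infty$. Write $\calF_{t-1}$ for everything known before unit $t$ arrives, including auxiliary randomness already drawn.

\begin{ass}[Sampling]\label{ass:obs}
The units $W_t=(X_t,\{Y_t(a)\}_{a\in\calA})$ are i.i.d.\ with law $P$, and $Y_t(a)\in[0,1]$. Given $\calF_{t-1}$ and $W_t$, treatment $A_t$ is drawn from $p_t(\cdot\mid X_t)$, where $p_t$ is a known $\calF_{t-1}$-measurable randomized policy. We observe $X_t$, $A_t$ and $Y_t=Y_t(A_t)$.
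\end{ass}

\begin{ass}[Complexity]\label{ass:vc}
The policies in $\Pi$ are deterministic, and the sets $\{x:\pi(x)\ne\rho(x)\}$, $\pi,\rho\in\Pi$, form a class of VC dimension at most $\fv$, where $\fv\ge1$.
\end{ass}

As usual, suprema and maximizers are taken to be measurable. Define
\[
\Reg(\pi):=V^\ast-V(\pi),\qquad R_n:=\sum_{t=1}^n|V^\ast-V(p_t)|,\qquad \Kol(T):=\sup_z|\P(T\le z)-\Phi(z)|,
\]
where $\Phi$ is the standard normal distribution function. Because of the absolute value, an algorithm gets no credit for beating the class. The coverage of a two-sided Wald interval based on $T$ is within $2\Kol(T)$ of its nominal level.

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $K$ and may change between lines. ``Large'' means above a threshold that depends only on $K$ and $\fv$. No constant or threshold in our upper bounds depends on $P$.

\section{An Experiment for Inference on the Optimal Value}
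\label{sec:bandit}

We first describe the algorithm in words. In each epoch it finds the near-optimal policies at a resolution coarser than $n^{-1/2}$, which costs much less than $\sqrt n$ regret. It then draws a tree of similar candidates from among them and compares these candidates at a resolution finer than $n^{-1/2}$. The winner is played for the rest of the epoch.

Formally, an arbitrary policy in $\Pi$ is played for a large constant number of rounds, and the remaining time is divided into blocks. For the block that begins after round $N$, set
\[
M:=\lceil\log N\rceil,\qquad n_j:=NM^j,\qquad \epsilon_j:=n_j^{-1/2}\quad(j\in\mathbb Z),\qquad m_0:=\lceil N^{0.9}\rceil,\qquad B_l:=M^{2^l}.
\]
Epoch $j\ge1$ consists of the rounds $n_{j-1}<t\le n_j$. The block ends with the first epoch for which $n_j\ge N^{3/2}$.

Let $F\subset\Pi$ contain one policy for each pattern of treatments that $\Pi$ produces on $X_1,\dots,X_{m_0}$. Let $L$ be the least integer with $B_L^{20}>m_0$. Fix nested partitions of $F$ at levels $l=1,\dots,L$ with two properties. Level $l$ has at most $B_l^{C\fv}$ cells, and two policies in a level-$l$ cell disagree on at most a fraction $B_l^{-20}$ of $X_1,\dots,X_{m_0}$. Appendix~\ref{app:bandit} shows that such partitions exist. Level-$L$ cells are single policies. For $S\subset F$ and a cell $c$, define
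\begin{equation}\label{eq:size}
\Gamma_c(S):=\begin{cases}|S\cap c|,&c\text{ at level }L,\\[2pt] \sum_{c'\text{ child of }c}\sqrt{\Gamma_{c'}(S)},&\text{otherwise},\end{cases}
\qquad\quad
\Gamma(S):=\sum_{c\text{ at level }1}\Gamma_c(S)^{1/\log M}.
\end{equation}
This is our notion of size. The nested square roots give less weight to the deeper levels of the tree.

\begin{algorithm}[H]
\caption{Epoch $j$ of a block}
\label{alg:epoch}
\begin{algorithmic}[1]
\State \textbf{Screen.} Run the procedure of Lemma~\ref{lem:screen} on $F$ with accuracy $\epsilon_{j-6}=M^3\epsilon_j$. Call its output $S$.
\State \textbf{Sample.} Draw one level-1 cell $c$ with probability proportional to $\Gamma_c(S)^{1/\log M}$. Recursively, each drawn node at level $l<L$ draws $B_l^2$ children $c'$ independently, with replacement, with probabilities proportional to $\sqrt{\Gamma_{c'}(S)}$. Let $\pi_u\in S$ be the first leaf drawn at or below node $u$.
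\State \textbf{Compare.} For each drawn node $u$ with parent $u'$ at level $l$, play each of $\pi_u$ and $\pi_{u'}$ for $s_l:=\lfloor n_jM^{-6}B_l^{-4}\rfloor$ rounds. Estimate $V(\pi_u)-V(\pi_{u'})$ by the difference between the two averages of $Y_t\1\{\pi_u(X_t)\ne\pi_{u'}(X_t)\}$. Score each leaf by the sum of the estimates along its path.
\State \textbf{Commit.} Play the leaf with the highest score until the epoch ends.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:bandit}
Under Assumptions~\ref{ass:obs} and~\ref{ass:vc}, the algorithm satisfies, for every $P$ and every large $N$,
\[
\E R_N\le C\sqrt N\log^3N\qquad\text{and}\qquad \sum_{N<n\le N^2}\frac1n\,\P\Big(R_n>\frac{\sqrt n}{\log n}\Big)\le C\fv(\log\log N)^2 .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Let $F(\epsilon)$ be the set of policies within $\epsilon$ of the best value in $F$. The drawn tree branches slowly compared with the rate at which its cells shrink, so Step~3 is both cheap and accurate. An epoch therefore succeeds if some leaf lies in $F(\epsilon_{j+4})$. Up to a negligible term, the probability that no leaf does is at most
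\[
2\log\Gamma(F(\epsilon_{j-6}))-2\log\Gamma(F(\epsilon_{j+4})).
\]
These bounds telescope in $j$. Although $\log|F|$ can be of order $\fv\log N$, the quantity $\log\Gamma(F)$ is only $O(\fv\log\log N)$. Each failed epoch spoils a bounded number of epochs, each of weight about $\log\log N$. The full proof is in Appendix~\ref{app:bandit}.
\end{proof}

\subsection{Inference from the Raw Outcomes}

Let $\overline Y_n:=n^{-1}\sum_{t\le n}Y_t$ and $\wh s_n^{\,2}:=n^{-1}\sum_{t\le n}(Y_t-\overline Y_n)^2$.

\begin{corollary}\label{cor:t}
Suppose in addition that $\Var(Y(a)\mid X)\ge\underline\sigma^2>0$ for all $a$. For every $P$, and every $N$ above a threshold depending only on $K,\fv,\underline\sigma$,
\[
\sum_{N<n\le N^2}\frac1n\,\Kol\Big(\frac{\sqrt n\,(\overline Y_n-V^\ast)}{\wh s_n}\Big)\le C\fv(\log\log N)^2 .
\]
\end{corollary}

Thus the weighted average coverage error of $\overline Y_n\pm z_{1-\gamma/2}\,\wh s_n/\sqrt n$ over $(N,N^2]$ is $O(\fv(\log\log N)^2/\log N)$, uniformly in $P$. The analyst needs neither propensities nor policy fits.

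\begin{rmk}
Suppose $\Pi$ is closed in the disagreement metric, and hence compact, and has a unique optimal policy $\pi^\ast$. The committed policies have vanishing regret, so they converge to $\pi^\ast$ in probability. Steps~1 and~3 occupy a vanishing fraction of the rounds. Hence $\wh s_n^{\,2}\to\Var(Y(\pi^\ast(X)))$ in probability, which is the variance for an oracle who gives $\pi^\ast$ to every unit.
\end{rmk}

\begin{rmk}
Theorem~\ref{thm:bandit} also describes a single run. The weight of $\{n\le N:R_n>\sqrt n/\log n\}$ has expectation $O((\log\log N)^3)$. By Markov's inequality and Borel--Cantelli along $N=\exp(2^i)$, this weight is almost surely $O((\log\log N)^5)$, out of a total of about $\log N$.
\end{rmk}

\subsection{The Exceptional Times Are Necessary}

\begin{theorem}\label{thm:bandit-lower}
Let $\calA=\{0,1\}$.
\begin{enumerate}
\item[(i)] Let $\Pi$ be the thresholds $\1\{x\ge z\}$ on $[0,1]$. For every algorithm and every large $N$, some $P$ has
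\[
\sum_{N<n\le N^2}\frac1n\,\P\Big(R_n>\frac{\sqrt n}{\log n}\Big)\ge c(\log\log N)^2.
\]
\item[(ii)] There is a class satisfying Assumption~\ref{ass:vc} such that, for every algorithm, there is a fixed $P$ under which $R_n/\sqrt n$ does not tend to zero in probability.
\end{enumerate}
\end{theorem}

Part (ii) separates bandit regret from offline policy learning, where the little-$o$ rate holds along all sample sizes for every VC class. Both parts are proved in Appendix~\ref{app:lower}.

\section{Post Facto Inference on the Value of Policy Improvement}
\label{sec:post}

We now suppose that the data were logged by someone else's algorithm. Fix $q$ with values in $[0,1]$, and define
\[
g_\pi(a\mid x):=\1\{\pi(x)=a\}-q(a\mid x),\qquad \wt Y_t(\pi):=\frac{g_\pi(A_t\mid X_t)Y_t}{p_t(A_t\mid X_t)},\qquad \sigma_t^2(\pi):=\Var\big(\wt Y_t(\pi)\mid\calF_{t-1}\big).
\]
The following conditions are taken from \citet{WBS26}, except that we treat the constants as known.

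\begin{ass}[Logging]\label{ass:log}
There are $\alpha\in[0,1)$, $\underline c,c_\sigma>0$ and $\fp\ge1$ such that, for all $t$: (i) $p_t(a\mid x)\ge\underline c\,t^{-\alpha}$ for all $a,x$; (ii) $\sigma_t^2(\pi)\ge c_\sigma t^\alpha$ for all $\pi\in\Pi$; (iii) $t^{-\alpha}/p_t$ lies in a nonrandom class of $[0,1/\underline c]$-valued functions of pseudo-dimension at most $\fp$.
\end{ass}

Our estimator differs from theirs in the data used for training. We \emph{retain} round $t$ with probability $\underline c\,t^{-\alpha}/p_t(A_t\mid X_t)$. The retained observations form an i.i.d.\ sample with uniformly random treatments, so the training noise has the same covariance at every scale.

Let $\tau(t)$ be the largest power of two not exceeding $t/2$. Let $\wh\pi_t\in\Pi$ maximize $\sum\1\{A_s=\pi(X_s)\}Y_s$ over the retained rounds $s\le\tau(t)$. Write $\wh\E_{t-1}$ for the average over the retained rounds before $t$, taken to be zero if there are none. Set
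\[
\wh\sigma_t^2:=c_\sigma t^\alpha\vee\bigg(\wh\E_{t-1}\Big[\frac{Kg_{\wh\pi_t}(A\mid X)^2Y^2}{p_t(A\mid X)}\Big]-\Big(\wh\E_{t-1}\big[Kg_{\wh\pi_t}(A\mid X)Y\big]\Big)^2\bigg).
\]
Evaluation uses every round:
\[
\wh\theta_n:=\frac{\sum_{t\le n}\wh\sigma_t^{-1}\wt Y_t(\wh\pi_t)}{\sum_{t\le n}\wh\sigma_t^{-1}},\qquad T_n:=\frac{\sum_{t\le n}\wh\sigma_t^{-1}}{\sqrt n}\big(\wh\theta_n-\theta^\ast\big).
\]
Since $\wh\sigma_t^2=O(t^\alpha)$, the associated Wald interval has length $O(n^{(\alpha-1)/2})$.

\begin{theorem}\label{thm:post}
Under Assumptions~\ref{ass:obs}--\ref{ass:log}, with $C$ depending only on $K,\alpha,\underline c,c_\sigma$,
\[
\sum_{n=1}^\infty\frac{\Kol(T_n)}n\le C\big(\sqrt\fv+\log\fp\big).
\]
\end{theorem}

So, whatever the distribution and however long the experiment runs, the sample sizes at which coverage is off by more than $\eta$ have weight at most $C(\sqrt\fv+\log\fp)/\eta$.

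\begin{proof}[Proof Sketch]
The statistic $T_n$ is a martingale minus a regret term. The martingale approaches normality at a polynomial rate. All policies are fitted by round $n/2$, so the second half of the martingale smooths the regret term, which then enters $\Kol(T_n)$ linearly. Theorem~\ref{thm:ewm} below shows that these contributions are summable. See Appendix~\ref{app:post}.
\end{proof}

The dependence on $\fv$ cannot be improved by any method.

\begin{theorem}\label{thm:post-lower}
Let $\calA=\{0,1\}$, $q\equiv1/2$ and $p_t(1\mid x)=t^{-\alpha}/2$, where $\alpha\in[0,1)$. Let $\ell\ge1$ and $\fv\ge130\,\ell^2/(1-\alpha)$. There is a class satisfying Assumption~\ref{ass:vc} with the following property. For any intervals $\mathcal C_n$ of length at most $\ell n^{(\alpha-1)/2}$, each computed from the first $n$ rounds, some $P$ satisfying Assumption~\ref{ass:log} with $(\underline c,c_\sigma,\fp)=(1/2,3/32,1)$ has
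\[
\sum_{n=1}^\infty\frac1n\Big(\P(\theta^\ast\notin\mathcal C_n)-\frac14\Big)_+\ge c\,\frac{\sqrt{(1-\alpha)\fv}}{\ell}.
\]
\end{theorem}

\section{Summable Regret for Empirical Welfare Maximization}

We state the next result for general function classes, so that it also covers empirical risk minimization. Say that a class $\calH$ of $[0,1]$-valued functions has \emph{index} $v\ge1$ if its $L^2(Q)$ covering numbers are at most $(e/\epsilon)^v$ for all distributions $Q$ and all $\epsilon\in(0,1]$.

\begin{theorem}\label{thm:ewm}
Let $\calH$ have index $v$, and let $\wh f_m$ maximize the empirical mean over $\calH$ on $m$ i.i.d.\ draws from $P$. Put $\Delta(f):=\sup_{g\in\calH}Pg-Pf$. For an absolute constant $C$,
\[
\sum_{k=0}^\infty\ \max_{2^k\le m<2^{k+1}}\sqrt m\;\E\,\Delta(\wh f_m)\le C\sqrt v .
\]
\end{theorem}

\begin{proof}[Proof Sketch]
Let $\G$ be the limiting Gaussian process, and put $\Psi(\lambda):=\E\sup_f\{\G f-\lambda\Delta(f)\}$. This function is nonincreasing and lies between $0$ and $C\sqrt v$. Up to a summable error, $\sqrt m\,\E\Delta(\wh f_m)$ is at most $2\Psi(\sqrt m/2)-2\Psi(\sqrt m)$, and these differences telescope. See Appendix~\ref{app:ewm}.
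\end{proof}

\begin{rmk}
\citet{WBS26} conjecture that the scaled regret of EWM can tend to zero arbitrarily slowly. For i.i.d.\ data this is true along subsequences \citep{HX25}. Theorem~\ref{thm:ewm} shows that it is false along the full sequence: the scaled expected regret cannot even stay above $1/\log m$.
\end{rmk}

\section{Conclusion}

We showed that a single distribution can obstruct Wald inference on the optimal value at only a few scales. At almost every sample size, an experiment can have regret below $\sqrt n$ and deliver a root-$n$ interval from its raw outcomes. For given logs, the total coverage error over all scales is bounded, with optimal order $\sqrt\fv$.

The results have limits. The exceptional sample sizes depend on $P$, and our theorems do not say which they are. Algorithm~\ref{alg:epoch} enumerates a net of $\Pi$, and its guarantee requires very large $N$; we have not optimized it. Its bound below $\sqrt n$ holds in probability, and we do not know whether the expected regret can be $o(\sqrt n)$ at almost every time. Finally, we obtain root-$n$ inference on $V^\ast$ by designing the experiment. We do not obtain it from arbitrary logs with decaying propensities.

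\paragraph{AI Usage Statement}
This paper, including its proofs, was written by an AI system.

\appendix

\section{Standard Tools}

\begin{description}
\item[(T1) Covering.] Under Assumption~\ref{ass:vc}, for any distribution $Q$ and $r\in(0,1/2]$, the class $\Pi$ can be partitioned into at most $r^{-C\fv}$ sets, within each of which $Q(\pi\ne\rho)\le r$ (\citealp{Hau95}; \citealp[Appendix~E]{WBS26}). A $[0,1]$-valued class of pseudo-dimension at most $\fp$ has index $C\fp$ \citep[Theorem~2.6.7]{VW96}.

\item[(T2) Relative deviations.] Let $\wh P$ be the empirical law of $m\ge2$ contexts. With probability at least $1-\delta$, all $\pi,\rho\in\Pi$ satisfy $P(\pi\ne\rho)\le2\wh P(\pi\ne\rho)+C(\fv\log m+\log(1/\delta))/m$ \citep[Theorem~5.1]{BBL05}.

\item[(T3) Maximal inequalities.] Let $\calH$ have index $v$. Let $\G_m:=\sqrt m(P_m-P)$ be its empirical process, and let $\G$ be the centered Gaussian process with the same covariance. Then $\E\sup_f|\G_mf|^2\le Cv$ and $\E\sup_f|\G f|\le C\sqrt v$. With $H:=v\log(e/\epsilon)$, and suprema over $\|f-g\|_{L^2(P)}\le2\epsilon$,
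\[
\E\sup|\G_mf-\G_mg|\le C\big(\epsilon\sqrt H+H/\sqrt m\big),\qquad \E\sup|\G f-\G g|\le C\epsilon\sqrt H
\]
(\citealp[Theorem~2.14.1 and Corollary~2.2.8]{VW96}; \citealp[Corollary~5.1]{CCK14}).

\item[(T4) Martingale Berry--Esseen bound.] For martingale differences $\zeta_t$ \citep{HB70},
\[
\Kol\Big(\sum_t\zeta_t\Big)\le C\Big(\sum_t\E\zeta_t^4+\E\Big|\sum_t\E(\zeta_t^2\mid\calF_{t-1})-1\Big|^2\Big)^{1/5}.
\]
\end{description}

\section{Proofs of Theorem~\ref{thm:bandit} and Corollary~\ref{cor:t}}
\label{app:bandit}

To construct the partitions, apply (T1) to the empirical law of $X_1,\dots,X_{m_0}$ with $r=B_i^{-20}$. At level $l$, take the common refinement of the partitions with $i\le l$. Since $\prod_{i\le l}B_i\le B_l^2$, it has at most $B_l^{C\fv}$ cells. For large $N$,
\[
2\le L\le\log_2M,\qquad B_l^{20}\le m_0\ \text{ for }l<L,\qquad |F|\le N^{C\fv}.
\]
Fix $\Lambda:=C_1\fv\log N$, where $C_1$ depends only on $K$ and is chosen so that $e^{\Lambda/2}\ge|F|\vee N^5$ always holds. Put $V_F:=\max_{\pi\in F}V(\pi)$ and $F(\epsilon):=\{\pi\in F:V(\pi)\ge V_F-\epsilon\}$.

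\begin{lemma}[Screening]\label{lem:screen}
For each accuracy $\delta\in(0,1/2]$, there is a procedure that uses a deterministic number of rounds, at most $C\Lambda/\delta^2$, and returns a nonempty $S\subset F$. With probability at least $1-4|F|e^{-\Lambda}\lceil\log_2(1/\delta)\rceil$,
\[
F(\delta/8)\subset S\subset F(\delta)\qquad\text{and}\qquad\sum_t|V_F-V(p_t)|\le C\Lambda/\delta .
\]
\end{lemma}

\begin{proof}
Start from $S_0=F$. In phase $h=1,\dots,\lceil\log_2(1/\delta)\rceil$, set $\eta=2^{-h}$, $\gamma=\eta/(2K)$ and $m=\lceil C_2K\Lambda/\eta^2\rceil$. Let $Q_1$ be uniform on $S_{h-1}$. In rounds $t=1,\dots,m$ of the phase, use
\[
p_t(a\mid x)=(1-K\gamma)\,Q_t\{\pi:\pi(x)=a\}+\gamma,\qquad Q_{t+1}(\pi)\propto Q_t(\pi)\Big(1+\frac{\gamma}{p_t(\pi(X_t)\mid X_t)}\Big).
\]
The normalizing constant of each update is at most $1+2K\gamma$. Also $Q_{m+1}(\pi)\le1$, and $\log(1+u)\ge u\log2$ on $[0,1]$. Hence every $\pi\in S_{h-1}$ satisfies
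\[
\sum_{t\le m}\frac1{p_t(\pi(X_t)\mid X_t)}\le\frac{\log|F|+2K\gamma m}{\gamma\log2}\le5Km .
\]
Let $\wh V(\pi)$ be the average of $\1\{A_t=\pi(X_t)\}Y_t/p_t(A_t\mid X_t)$ over the phase. Within the phase, the $p_t$ depend only on the contexts. Given the contexts, the summands are therefore independent, lie in $[0,1/\gamma]$, and have total variance at most $5Km$. Apply Bernstein's inequality given the contexts, and Hoeffding's inequality to the conditional means. With probability at least $1-4|F|e^{-\Lambda}$,
\[
\max_{\pi\in S_{h-1}}|\wh V(\pi)-V(\pi)|\le\sqrt{\frac{10K\Lambda}m}+\frac{\Lambda}{\gamma m}+\sqrt{\frac\Lambda{2m}}\le\frac\eta8 ,
\]
provided the absolute constant $C_2$ is big enough.

Let $S_h$ consist of the policies in $S_{h-1}$ whose estimate is within $\eta/2$ of the largest estimate, and return the last $S_h$. By induction, $F(\eta/4)\subset S_h\subset F(\eta)$ on the above events. The last $\eta$ lies in $(\delta/2,\delta]$, which gives the inclusions. Each round of phase $h$ has $|V_F-V(p_t)|\le2\eta+K\gamma\le3\eta$. Summing the geometric series bounds the length and the regret.
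\end{proof}

The next lemma contains the two properties of $\Gamma$ on which the proof rests.

\begin{lemma}[Sampling]\label{lem:sample}
For nonempty sets $G\subset S\subset F$:
\begin{enumerate}
\item[(i)] $0\le\log\Gamma(G)\le\log\Gamma(S)\le C\fv\log M$;
\item[(ii)] the probability that Step~2 draws no leaf in $G$ is at most $2\log\big(\Gamma(S)/\Gamma(G)\big)+e^{-M^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first two inequalities follow from~\eqref{eq:size} by induction on the level. Let $z_l$ be the largest value of $\log\Gamma_c(F)$ at level $l$. Then $z_L=0$. A level-$l$ cell has at most $B_{l+1}^{C\fv}$ children, so
\[
z_l\le C\fv\,2^{l+1}\log M+z_{l+1}/2 .
\]
Thus $z_1\le4C\fv L\log M$. It follows that $\log\Gamma(F)\le C\fv\log M+z_1/\log M\le C\fv(\log M+L)$, and $L\le\log_2M$.

(ii) For a cell $c$ that meets $S$, put $r_c:=\Gamma_c(G)/\Gamma_c(S)\in[0,1]$. Call a level-$l$ cell \emph{rich} if $r_c\ge4/B_l$. We claim that a drawn rich node at level $l$ has no leaf of $G$ at or below it with probability at most $e^{-B_l}$.

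At level $L$, a rich cell is a policy in $G$, so the claim holds. Let $c$ be rich at level $l<L$, and let $c'$ be one of its drawn children. By the choice of sampling probabilities,
\[
\E\sqrt{r_{c'}}=\sum_{c'}\frac{\sqrt{\Gamma_{c'}(S)}}{\Gamma_c(S)}\sqrt{\frac{\Gamma_{c'}(G)}{\Gamma_{c'}(S)}}=r_c\ge\frac4{B_l}.
\]
Since $B_{l+1}=B_l^2$, a child that is not rich has $\sqrt{r_{c'}}<2/B_l$. So $c'$ is rich with probability at least $2/B_l$. By induction, it leads to a leaf in $G$ with probability at least $1/B_l$. The $B_l^2$ drawn subtrees are independent, so they all fail with probability at most $(1-1/B_l)^{B_l^2}\le e^{-B_l}$. This proves the claim.

The drawn level-1 cell satisfies $\E\,r_c^{1/\log M}=\Gamma(G)/\Gamma(S)$. If it is not rich, then $r_c^{1/\log M}\le(4/M^2)^{1/\log M}\le1/2$. By Markov's inequality, this has probability at most $2(1-\Gamma(G)/\Gamma(S))\le2\log(\Gamma(S)/\Gamma(G))$. Adding $e^{-B_1}=e^{-M^2}$ finishes the proof.
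\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit}]
Until the last paragraph, $N$ is the start of a block. Rounds $n$ in this block satisfy $n\le MN^{3/2}\le N^2$, and their total weight is at most $M$.

\paragraph{The net.}
By (T2), the following holds with probability at least $1-N^{-3}$. First, $V^\ast-V_F\le C\Lambda/m_0$, which is at most $\epsilon_{j+4}$ for every epoch $j$ of the block. Second, for $l<L$, two policies in a level-$l$ cell disagree with probability at most $2B_l^{-20}+C\Lambda/m_0\le C\Lambda B_l^{-20}$.

\paragraph{The comparisons.}
The drawn tree has exactly $\prod_{i\le l}B_i^2\le B_l^4$ nodes at level $l+1$. So Step~3 takes a deterministic number of rounds, at most $2Ln_jM^{-6}\le n_jM^{-5}$. Steps~1 and~3 together take at most $C\fv n_jM^{-5}$ rounds, and they fit inside the epoch.

Each estimate in Step~3 is unbiased, and its summands have second moment at most $C\Lambda B_l^{-20}$. There are at most $N$ estimates. By Bernstein's inequality, with probability at least $1-N^{-3}$, each has error at most
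\[
C\Big(\Lambda\sqrt{B_l^{-20}/s_l}+\Lambda/s_l\Big)\le C\Lambda\big(M^3B_l^{-8}+M^6m_0^{1/5}N^{-1/2}\big)\epsilon_j\le\frac{\epsilon_{j+4}}{2L}.
\]
Here we used $B_l\ge M^2$ and $\epsilon_{j+4}=M^{-2}\epsilon_j$. The true differences telescope along each path. Hence the committed policy has value within $\epsilon_{j+4}$ of that of the best drawn leaf.

\paragraph{Regret within an epoch.}
Call epoch $j$ \emph{regular} if the two events above and the event of Lemma~\ref{lem:screen} all hold. This has probability at least $1-3N^{-3}$. In a regular epoch, $F(\epsilon_{j+4})\subset S\subset F(\epsilon_{j-6})$, so every policy in $S$ has regret at most $2\epsilon_{j-6}$. Steps~1 and~3 then contribute regret at most
\begin{equation}\label{eq:explore}
C\Lambda/\epsilon_{j-6}+2\epsilon_{j-6}\cdot C\fv n_jM^{-5}\le C\fv M^{-2}\sqrt{n_j}=C\fv M^{-3/2}\sqrt{n_{j-1}} .
\end{equation}
Up to any time $n$ in the epoch, Step~4 contributes at most $2n\epsilon_{j-6}\le2M^3\sqrt n$. Irregularity adds at most $3nN^{-3}\le1$ in expectation. Epoch endpoints grow at least geometrically, so summing over the epochs of all blocks gives
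\begin{equation}\label{eq:worst}
\E R_n\le C\sqrt n\log^3n\qquad\text{for all large }n.
\end{equation}

Call epoch $j$ \emph{successful} if it is regular and some drawn leaf lies in $F(\epsilon_{j+4})$. The committed policy then has regret at most $3\epsilon_{j+4}$. So up to any time $n$ in the epoch, Step~4 contributes at most $3M^{-2}\sqrt n$.

\paragraph{Few epochs fail.}
Condition on $X_1,\dots,X_{m_0}$ and put $\varphi(i):=\log\Gamma(F(\epsilon_i))$. By Lemma~\ref{lem:sample}(i), $\varphi$ is nonincreasing with values in $[0,C\fv\log M]$. When screening succeeds, Lemma~\ref{lem:sample}(ii) bounds the probability that no leaf lies in $F(\epsilon_{j+4})$ by
\[
2\{\varphi(j-6)-\varphi(j+4)\}+e^{-M^2}.
\]
In the sum over $j$, each increment of $\varphi$ appears at most ten times. The block has at most $M$ epochs. Hence the expected number of unsuccessful epochs in it is at most $C\fv\log M$.

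\paragraph{Wrapping up.}
Let $n$ lie in epoch $j>12$. If epochs $j-11,\dots,j$ are all successful, then~\eqref{eq:explore} and the bound on Step~4 give
\[
R_n-R_{n_{j-12}}\le C\fv M^{-3/2}\sqrt n\le\frac{\sqrt n}{2\log n}
\]
for large $N$. Also $n\ge M^{11}n_{j-12}$. So~\eqref{eq:worst} and Markov's inequality give
\[
\P\Big(R_{n_{j-12}}>\frac{\sqrt n}{2\log n}\Big)\le CM^{4-11/2}\le\frac1M .
\]
Each epoch has weight at most $\log M$. Summing over the block, and bounding the first twelve epochs trivially,
\[
\sum_n\frac1n\,\P\Big(R_n>\frac{\sqrt n}{\log n}\Big)\le12\log M+12\log M\cdot C\fv\log M+1\le C\fv(\log\log N)^2 .
\]
For an arbitrary large $N$, the range $(N,N^2]$ meets at most three blocks, and each starts between $\sqrt N$ and $N^2$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:t}]
Fix $n$ in the block that starts at $N$. Let $\calE$ be the set of rounds $t\le n$ that satisfy $t\le m_0$ or belong to Step~1 or~3 of some epoch. This set is deterministic. Rounds after $m_0$ belong to the present block or the preceding one, whose parameter $M$ is at least half the present one. Epoch $j$ spends at most $C\fv M^{-4}n_{j-1}$ rounds in Steps~1 and~3. Hence $|\calE|\le C\fv M^{-4}n$.

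Let $\mathcal G$ be generated by $\{W_t:t\in\calE\}$ and the algorithm's random numbers. The policies played outside $\calE$ are $\mathcal G$-measurable. Given $\mathcal G$, the outcomes outside $\calE$ are therefore independent, with means $V(p_t)$ and variances at least $\underline\sigma^2$. Put $\xi_t:=Y_t-V(p_t)$ and write
\[
\sqrt n(\overline Y_n-V^\ast)=U+U'+U'',\qquad U:=\frac1{\sqrt n}\sum_{t\notin\calE}\xi_t,\quad U':=\frac1{\sqrt n}\sum_{t\in\calE}\xi_t,\quad|U''|\le\frac{R_n}{\sqrt n}.
\]
Let $\varsigma^2:=\Var(U\mid\mathcal G)\ge\underline\sigma^2/2$. The Berry--Esseen theorem, applied given $\mathcal G$, shows that $\Kol(U/\varsigma)\le C/(\underline\sigma\sqrt n)$.

The $\xi_t$ are martingale differences, so $\E U'^2\le C\fv M^{-4}$. By Chebyshev's inequality, outside an event of probability at most $\P(R_n>\sqrt n/\log n)+3/M$,
\[
\frac{R_n}{\sqrt n}\le\frac2M,\qquad|U'|\le\frac1M,\qquad|U|\le M,\qquad\Big|\frac1n\sum_{t\notin\calE}\xi_t^2-\varsigma^2\Big|\le\frac1M .
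\]
Now $\wh s_n^{\,2}=n^{-1}\sum_t(Y_t-V^\ast)^2-(\overline Y_n-V^\ast)^2$. So, when these bounds hold,
\[
|\wh s_n^{\,2}-\varsigma^2|\le\frac1M+\frac{|\calE|}n+\frac{2R_n}n+(\overline Y_n-V^\ast)^2\le\frac CM .
\]
The $t$-statistic is at most $z$ exactly when $U/\varsigma\le z\wh s_n/\varsigma-(U'+U'')/\varsigma$. Moreover $\sup_z|\Phi((1+a)z+b)-\Phi(z)|\le C(|a|+|b|)$ for $|a|\le1/2$. Its Kolmogorov distance from the normal law is therefore at most
\[
\P\big(R_n>\sqrt n/\log n\big)+C/(\underline\sigma^2M).
\]
The second term contributes at most $C/\underline\sigma^2$ per block, so Theorem~\ref{thm:bandit} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:ewm}}
\label{app:ewm}

\begin{lemma}\label{lem:gauss}
For $m\ge v$ and every bounded function $b:\calH\to\mathbb R$,
\[
\Big|\E\sup_f\{\G_mf+b(f)\}-\E\sup_f\{\G f+b(f)\}\Big|\le C\sqrt v\,(v/m)^{1/7},
\]
where $C$ is an absolute constant.
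\end{lemma}

\begin{proof}
Put $\epsilon:=(v/m)^{1/6}$, $H:=v\log(e/\epsilon)$ and $\beta:=(v\sqrt m)^{1/3}\le\sqrt m$. Partition $\calH$ into at most $e^H$ cells of $L^2(P)$-diameter at most $2\epsilon$. Choose $f_i$ in cell $i$, and let $b_i$ be the supremum of $b$ on that cell. By (T3), replacing each supremum by $\max_i\{\G_mf_i+b_i\}$ or $\max_i\{\G f_i+b_i\}$ costs at most $C(\epsilon\sqrt H+H/\sqrt m)$. Replacing the maximum by
\[
\psi(x):=\beta^{-1}\log\sum_ie^{\beta(x_i+b_i)}
\]
costs at most $H/\beta$.

The vector $(\G_mf_i)_i$ is a sum of $m$ independent copies of $y/\sqrt m$, where $y_i=f_i(Z)-Pf_i$ and $Z\sim P$. Replace these summands one at a time by Gaussian vectors with the same covariance. At each step, expand $\psi$ around the sum $x$ of the other summands, which is independent of the one being replaced. The terms of order at most two have equal expectations.

Let $w:=\nabla\psi$, which is a probability vector. The third derivative of $\psi$ at $x+u$ in direction $y$ equals $\beta^2$ times the third central moment of $y$ under $w(x+u)$. Its absolute value is at most $8\beta^2\sum_iw_i(x+u)|y_i|^3$. By Jensen's inequality,
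\[
w_i(x+u)=\frac{w_i(x)e^{\beta u_i}}{\sum_kw_k(x)e^{\beta u_k}}\le w_i(x)\exp\Big\{\beta\Big(u_i-\sum_kw_k(x)u_k\Big)\Big\}.
\]
Take $u=sy/\sqrt m$ with $s\in[0,1]$ fixed. For the original summand the exponent is at most $2$. For the Gaussian summand it is, given $x$, a centered normal variable with variance at most $4$. In both cases, Cauchy--Schwarz gives $\E[w_i(x+u)|y_i|^3\mid x]\le Cw_i(x)$. The integral form of the Taylor remainder thus has expectation at most $C\beta^2m^{-3/2}$, and the $m$ replacements together cost at most $C\beta^2/\sqrt m$.

Each of $\epsilon\sqrt H$, $H/\sqrt m$, $H/\beta$ and $\beta^2/\sqrt m$ is at most $\sqrt v\,\epsilon\log(e/\epsilon)\le C\sqrt v\,\epsilon^{6/7}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ewm}]
The function $\wh f_m$ maximizes $\G_mf-\sqrt m\,\Delta(f)$. Therefore
\[
\frac{\sqrt m}2\,\Delta(\wh f_m)\le\sup_f\Big\{\G_mf-\frac{\sqrt m}2\Delta(f)\Big\}-\sup_f\big\{\G_mf-\sqrt m\,\Delta(f)\big\}.
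\]
The function $\Psi(\lambda)=\E\sup_f\{\G f-\lambda\Delta(f)\}$ is nonincreasing. It is nonnegative because $\inf\Delta=0$, and $\Psi(0)\le C\sqrt v$ by (T3). For $v\le2^k\le m<2^{k+1}$, Lemma~\ref{lem:gauss} gives
\[
\sqrt m\;\E\Delta(\wh f_m)\le2\Psi\big(2^{(k-2)/2}\big)-2\Psi\big(2^{(k+1)/2}\big)+C\sqrt v\,(v/2^k)^{1/7}.
\]
The sum of the right side over these $k$ is at most $6\Psi(0)+C\sqrt v$. For $2^k<v$, the bound $\Delta\le1$ gives a geometric series with sum at most $C\sqrt v$.
\end{proof}

\section{Proof of Theorem~\ref{thm:post}}
\label{app:post}

In this appendix, $C$ may depend on $K,\alpha,\underline c,c_\sigma$.

\paragraph{The retained sample.}
Given $\calF_{t-1}$ and $W_t$, round $t$ is retained with $A_t=a$ with probability exactly $\underline c\,t^{-\alpha}$. So the retention indicators are independent $\Bern(K\underline c\,t^{-\alpha})$ variables. Given these indicators, the retained observations are i.i.d.\ with uniformly random treatments. The number $m(t)$ retained by round $t$ has mean $\mu(t)\asymp t^{1-\alpha}$. By Chernoff's bound, it lies in $[\mu(t)/2,2\mu(t)]$ except with probability at most $2e^{-\mu(t)/8}$.

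\paragraph{The regret term.}
By (T1), the functions $\1\{A=\pi(X)\}Y$ form a class of index $C\fv$. Under uniform treatment their means are $V(\pi)/K$. Let $r_h$ be the expected regret of the policy fitted on the rounds up to $2^h$. Each dyadic range of sample sizes meets $[\mu(2^h)/2,2\mu(2^h)]$ for at most $C$ values of $h$. Conditioning on $m(2^h)$ and applying Theorem~\ref{thm:ewm},
\[
\sum_{h\ge0}2^{h(1-\alpha)/2}r_h\le C\sqrt\fv+C\sum_{h\ge0}\sqrt{\mu(2^h)}\,e^{-\mu(2^h)/8}\le C\sqrt\fv .
\]
Define $D_n:=(c_\sigma n)^{-1/2}\sum_{t\le n}t^{-\alpha/2}\Reg(\wh\pi_t)$, which is $\calF_{\lfloor n/2\rfloor}$-measurable. Exchanging the order of summation,
\begin{equation}\label{eq:bias}
\sum_n\frac{\E D_n}n\le C\sum_tt^{-(1+\alpha)/2}\,\E\Reg(\wh\pi_t)\le C+C\sum_h2^{h(1-\alpha)/2}r_h\le C\sqrt\fv .
\end{equation}

\paragraph{The variance estimate.}
Write $\sigma_t:=\sigma_t(\wh\pi_t)$ and $d:=\fv+\fp$. If $\wh\E_{t-1}$ is replaced by the expectation under uniform treatment, the expression inside the definition of $\wh\sigma_t^2$ becomes $\sigma_t^2$. After division by $t^\alpha$, the first integrand ranges over a fixed bounded class whose log covering numbers are at most $Cd\log(e/\epsilon)$. This follows from (T1), since covering numbers multiply under products. The second integrand ranges over such a class too. Truncation at $c_\sigma t^\alpha\le\sigma_t^2$ can only reduce the error, and $\sigma_t^2/\wh\sigma_t^2\le C$. Applying (T3) given $m(t-1)$,
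\begin{equation}\label{eq:var}
\E\big|\sigma_t^2/\wh\sigma_t^2-1\big|^2\le C\min\{1,d/t^{1-\alpha}\}\le C(d/t^{1-\alpha})^{1/2}.
\end{equation}

\paragraph{The martingale term.}
Let $\xi_t:=\wh\sigma_t^{-1}\{\wt Y_t(\wh\pi_t)-V(\wh\pi_t)+V(q)\}$ and $U_n:=n^{-1/2}\sum_{t\le n}\xi_t$. Then $U_n-D_n\le T_n\le U_n$. The $\xi_t$ are martingale differences with conditional variance $\sigma_t^2/\wh\sigma_t^2\le C$, and $|\xi_t|\le Ct^{\alpha/2}$. Hence $\E\xi_t^4\le Ct^\alpha$. By (T4), \eqref{eq:var} and Jensen's inequality,
\[
\Kol(U_n)\le e_n:=C\min\big\{1,(d/n^{1-\alpha})^{1/10}\big\}.
\]
Now apply (T4) conditionally on $\calF_{\lfloor n/2\rfloor}$. The same calculation shows that the conditional law of $n^{-1/2}\sum_{n/2<t\le n}\xi_t$ has expected Kolmogorov distance at most $e_n$ from $\mathcal N(0,\lceil n/2\rceil/n)$. This normal law has density at most one. Since $D_n$ and the first half of $U_n$ are $\calF_{\lfloor n/2\rfloor}$-measurable,
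\[
0\le\P(T_n\le z)-\P(U_n\le z)\le\P(z<U_n\le z+D_n)\le\E D_n+2e_n .
\]
Thus $\Kol(T_n)\le\E D_n+3e_n$. Finally $\sum_ne_n/n\le C\log d\le C(\sqrt\fv+\log\fp)$, and~\eqref{eq:bias} completes the proof.\qed

\section{Proofs of the Lower Bounds}
\label{app:lower}

In every construction below, $Y(0)\sim\Bern(1/2)$ independently of $X$.

\begin{proof}[Proof of Theorem~\ref{thm:bandit-lower}(i)]
Let $M:=\lfloor\log N\rfloor$, $J:=\lfloor\frac14\log_3M\rfloor$, $n_j:=NM^j$ and $\delta_j:=1/(10\sqrt{n_j})$. For large $N$ we have $n_J\le N^2$. Draw independent fair signs $b_1,\dots,b_J$, and start from $I_0=[0,1]$. Let $D_j$ be the open middle third of $I_{j-1}$. Let $I_j$ be its left third if $b_j=1$, and its right third otherwise.

Take $X$ uniform. Let $Y(1)$ be Bernoulli, with mean $1/2+b_j\delta_j$ on each $D_j$ and mean $1/2$ elsewhere. Any threshold in $I_J$ is optimal among all policies.

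Fix $n\in(n_{j-1},n_j]$. Flipping $b_j$ leaves $D_j$ unchanged and changes every conditional mean by at most $2\delta_j$. The two laws of the first $n$ rounds have Kullback--Leibler divergence at most $17n\delta_j^2\le0.17$, so their total variation distance is below $1/3$. Consider the event
\[
\sum_{t\le n}\int_{D_j}p_t(1\mid x)\,dx\ge\frac{n3^{-j}}2 .
\]
If it holds and $b_j=-1$, or if it fails and $b_j=1$, then
\[
R_n\ge n3^{-j}\delta_j/2\ge\sqrt n\,M^{-3/4}/20>\sqrt n/\log n .
\]
Averaged over the signs, this happens with probability at least $1/3$. The range $(N,n_J]$ has weight at least $cJ\log M\ge c(\log\log N)^2$, so some choice of signs attains the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bandit-lower}(ii)]
Let $X=(s,u)$. Here $s$ ranges over the countably many finite sequences of dyadic subintervals of $[0,1)$, with probabilities $w_s>0$, and $u$ is independent and uniform on $[0,1)$. For a finite or infinite sequence $\nu=(I_1,I_2,\dots)$, let $\pi_\nu$ treat exactly the sets $\{(I_1,\dots,I_k)\}\times I_{k+1}$, $k\ge0$.

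Suppose one policy treats two points with different values of $s$. Then every policy that treats the point with the longer $s$ also treats the other. So a shattered set has a single value of $s$, and the class has VC dimension at most $2$. Its disagreement class therefore has finite VC dimension.

Under $P_\nu$, let $Y(1)\sim\Bern(3/4)$ where $\pi_\nu$ treats and $Y(1)\sim\Bern(1/4)$ elsewhere. Then
\begin{equation}\label{eq:l1}
V^\ast-V(p)=\tfrac14\E|p(1\mid X)-\pi_\nu(X)| .
\end{equation}
Suppose, for a contradiction, that $R_n/\sqrt n\to0$ in probability under every $P_\nu$.

Fix a finite $\nu$ and put $\eta:=w_\nu/1280$. For $n$ sufficiently big, choose a dyadic length $\ell$ with $8\le w_\nu\ell\sqrt n<16$. Let $\tau$ be the last round $t\le n$ at which the regret computed under $P_\nu$ is at most $\eta\sqrt n$. The event $\{t\le\tau\}$ is determined before round $t$. For a dyadic interval $I$ of length $\ell$, put
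\[
H_I(r):=\sum_{t\le r}\int_{\{\nu\}\times I}p_t(1\mid x)\,dP_X(x).
\]
By~\eqref{eq:l1}, $\sum_IH_I(\tau)\le4\eta\sqrt n$. So some $I$ has $\E_\nu H_I(\tau)\le4\eta\ell\sqrt n\le1/20$. This expectation is also the expected number of units in $\{\nu\}\times I$ treated by round $\tau$. For $n$ sufficiently big, the following event therefore has $P_\nu$-probability at least $3/4$: $\tau=n$, $H_I(n)\le1$, and no unit in $\{\nu\}\times I$ is treated by round $n$. It has the same probability under $P_{(\nu,I)}$, since the two laws differ only in the outcomes of such treated units.

Starting from the empty sequence, repeat this step to choose $I_1,I_2,\dots$ and horizons $n_1,n_2,\dots$ with $\sqrt{n_{k+1}}\ge128\,n_k$. Let $\nu_\infty$ be the infinite sequence. The laws $P_{\nu_\infty}$ and $P_{(I_1,\dots,I_k)}$ differ only on contexts of total probability at most $\sum_{i>k}16/\sqrt{n_i}\le1/(4n_k)$. So under $P_{\nu_\infty}$, the event $H_{I_k}(n_k)\le1$ has probability at least $1/2$. On this event,~\eqref{eq:l1} gives $R_{n_k}\ge(8\sqrt{n_k}-1)/4\ge\sqrt{n_k}$. This holds for every $k$, a contradiction.
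\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post-lower}]
Put $\kappa:=\lceil129\ell^2/(1-\alpha)\rceil$, $J:=\lfloor\sqrt{\fv/\kappa}\rfloor\ge1$ and $m:=\kappa J$. Let $X=(j,x)$ be uniform on $\{1,\dots,J\}\times\mathbb F_2^m$. A policy chooses $w_1,\dots,w_J\in\mathbb F_2^m$ and treats $(j,x)$ when $\langle w_j,x\rangle=0$. There are $2^{mJ}\le2^\fv$ disagreement sets, so Assumption~\ref{ass:vc} holds.

Let $n_j:=2^jn_0$ and $\delta_j^2:=(1-\alpha)mJ\,n_j^{\alpha-1}/16$, with the integer $n_0$ so big that every $\delta_j\le1/4$. Independently for each $j$, draw a fair bit $b_j$ and a uniform nonzero $w_j$. At context $(j,x)$, let
\[
Y(1)\sim\Bern\big(1/2+b_j\delta_j(-1)^{\langle w_j,x\rangle}\big).
\]
Then $\theta^\ast=\sum_jb_j\delta_j/(2J)$. Since $\Var(Y(1)\mid X)\ge3/16$ and $g_\pi^2=1/4$, we have $\sigma_t^2(\pi)\ge3t^\alpha/32$. So Assumption~\ref{ass:log} holds.

Fix $n\in(n_j/2,n_j]$, and condition on the parameters of all groups other than $j$. Compare the law of the data when $b_j=0$ with its mixture over $w_j$ when $b_j=1$. The rounds are independent, and distinct characters of $\mathbb F_2^m$ are orthogonal. Hence the $\chi^2$ divergence of the mixture from the null law is at most
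\[
\frac1{2^m-1}\prod_{t\le n}\Big(1+\frac{2\delta_j^2t^{-\alpha}}J\Big)\le\frac{e^{m/8}}{2^m-1}\le\frac19 .
\]
The total variation distance is thus at most $1/6$. The two values of $\theta^\ast$ differ by
\[
\frac{\delta_j}{2J}=\frac{\sqrt{(1-\alpha)\kappa}}8\,n_j^{(\alpha-1)/2}>\ell n^{(\alpha-1)/2},
\]
so $\mathcal C_n$ cannot contain both. Its miscoverage probability, averaged over the parameters, is at least $(1-1/6)/2=1/4+1/6$. Each of the $J$ ranges $(n_j/2,n_j]$ has weight at least $1/2$. So for some choice of the parameters, the sum in the theorem is at least $J/12\ge c\sqrt{(1-\alpha)\fv}/\ell$.
\end{proof}

\end{document}
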